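# Three Actions Are Too Many: The Limits of Simulator-Based Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether logged contextual bandit data can be turned into one simulator that evaluates any target policy chosen later. Equivalently, we ask whether an accurate estimator can be affine in the policy and stay within the reward range. With two actions this is possible at rate $n^{-1/2}$, regardless of the number of contexts. With $K\ge3$ actions and rich contexts it is impossible, even under known uniform logging: the minimax error converges to exactly $1/2-1/K$. We derive the minimax rates for $M$ contexts and for a large list of targets announced in advance. When the context distribution is known, we show that it is essentially optimal to discard every context in which some action was never logged.

## 1 Introduction

In contextual bandits, a policy sees a context, chooses an action, and learns the reward of that action alone. Off-policy evaluation (OPE) uses the records of a logging policy to estimate the value of a target policy. The simplest approach, the direct method, fits a model of the environment once and runs each target in it.

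Liu et al. (2019) depart from this recipe. Their robust regression takes the target policy as an input, and its predictions are clipped to the reward range. Every estimate of their direct method DM-R is therefore a feasible value, but different targets are evaluated in different environments. The estimate for a mixture of two policies need not be the mixture of their estimates.

In this paper, we ask whether that sacrifice is necessary. We allow any *simulator*, meaning any context distribution and reward model with rewards in $[0,1]$, computed from the data and the logging policy. It need not resemble the truth. It only has to give each fixed target approximately the right value.

Under uniform logging, importance weighting has error at most $\sqrt{K/n}$ for every target. Our contributions compare simulators with this benchmark:

- We show that the minimax error of simulators tends to $1/2-1/K$ when contexts far outnumber samples. Uniform consistency is then possible exactly when $K=2$.
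- For $K\ge3$ and $M$ contexts, we prove that the minimax rate is $\sqrt{K/n}+MK/n$. No simulator improves on a lookup table.
- For $K\ge3$ and a large list of $N$ announced targets, we prove that the worst-case rate is $\sqrt{K\log N/n}$. Accuracy for each target costs as much as simultaneous accuracy for all.
- For every known context distribution and logging policy, we determine the minimax error up to $K$-dependent constants if $K\ge4$, and up to a square-root logarithm if $K=3$.

## 2 Preliminaries

### 2.1 Off-Policy Evaluation for Contextual Bandits

There are $M$ contexts and $K\ge2$ actions. The data $S=\{(x_i,a_i,r_i)\}_{i=1}^n$ are i.i.d., with $x_i\sim P$, $a_i\sim p(\cdot|x_i)$, and $r_i\in[0,1]$ of mean $m(x_i,a_i)$. The logging policy $p$ is known and positive. Writing $\pi_x=\pi(\cdot|x)$ and $m_x=m(x,\cdot)$, the value of $\pi$ is
$$V^\pi=\sum_xP(x)\langle\pi_x,m_x\rangle .$$

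An *evaluator* maps $S$, possibly with internal randomness, to a function $\pi\mapsto\hat V^\pi$. Its *error* is
$$\sup_\pi\big(E(\hat V^\pi-V^\pi)^2\big)^{1/2}.$$
The supremum is outside the expectation, so the target is not chosen using the data.

We write $c,C$ for positive universal constants and $\asymp$ for equality up to such constants. A subscript $K$ permits dependence on $K$.

### 2.2 Direct Methods and Simulators

A *simulator* is an evaluator of the form
$$\hat V^\pi=\sum_x\hat P(x)\langle\pi_x,\hat m_x\rangle,$$
where the distribution $\hat P$ and the vectors $\hat m_x\in[0,1]^K$ do not depend on $\pi$.

**Lemma 1.** *An evaluator is a simulator if and only if $\pi\mapsto\hat V^\pi$ is affine and takes values in $[0,1]$.*

The ordinary direct method with clipped predictions is a simulator. So is the posterior mean of $V^\pi$ under any prior that does not depend on $\pi$, even if it depends on $p$.

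### 2.3 Inverse Propensity Scoring and Doubly Robust Methods

Inverse propensity scoring (IPS) returns $n^{-1}\sum_ir_i\pi(a_i|x_i)/p(a_i|x_i)$. It is affine but can leave $[0,1]$. The same holds for doubly robust estimation with a target-independent reward model. Clipped IPS, self-normalized IPS and DM-R stay in range but are not affine.

Both IPS and clipped IPS have error at most $\sqrt{K/n}$ under uniform logging. Each property in Lemma 1 is therefore free on its own.

## 3 Simulators for OPE

### 3.1 The Offset Simulator

Let $\beta_K=1/2-1/K$. Take weights $u_i\propto1/p(a_i|x_i)$ that sum to one, and set
$$q=\sum_iu_ir_i,\qquad \gamma_1=2q-\frac2K,\qquad\gamma_0=2(1-q)-\frac2K .$$
Choose the offset $b=0$ if $\gamma_1\le0$. Otherwise choose $b=1$ if $\gamma_0\le0$, and $b=\gamma_1/(\gamma_0+\gamma_1)$ if both are positive. The *offset simulator* is the following mixture.

| Probability | Context | Rewards |
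|---|---|---|
| $2u_i(1-b)r_i$ | $x_i$ | 1 for $a_i$, 0 for other actions |
| $2u_ib(1-r_i)$ | $x_i$ | 0 for $a_i$, 1 for other actions |
| $\beta_K-b\gamma_0$ | any | 1 for all actions |
| $\beta_K-(1-b)\gamma_1$ | any | 0 for all actions |

### 3.2 Bias and Variance Analysis

**Theorem 1.** *Let $\Lambda=K^{-2}E_{x\sim P}\sum_a1/p(a|x)$, which equals one under uniform logging.*

*(a) The offset simulator is well defined, and its error is at most $\beta_K+6\sqrt{\Lambda/n}$.*

*(b) For every logging policy and every simulator, some $P$ and some deterministic rewards force error at least $\beta_K-3(n/M)^{1/4}$.*

*(c) If $P$ is known to be uniform, the worst-case error is still at least $\beta_K-n^2/(4M)$.*

With two actions, the number of contexts is irrelevant. With three, the limiting error is $1/6$. With ten it is $0.4$, compared with $0.5$ for ignoring the data. By convexity, the target on which a simulator fails can be taken to be deterministic.

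To interpret the constant, suppose that each context has a random set of good actions. The best policy has value 1 and the worst has value 0. Given that one logged action was good, the best policy plays it with expected probability $2/K$. A simulator with rewards in $[0,1]$ can therefore display a gap of only $2/K$, and half of the missing gap becomes error.

### 3.3 Minimax Analysis

Let $\mathcal E(n,M,K)$ be the minimax error of simulators under uniform logging, with $P$ and the rewards unknown.

**Theorem 2.** *For all $n$ and $M$, $\mathcal E(n,M,2)\asymp n^{-1/2}$. For all $K\ge3$,*
$$\mathcal E(n,M,K)\asymp\min\Big\{1,\ \sqrt{\frac Kn}+\frac{MK}n\Big\}.$$
*The latter rate is attained by the direct method with a table of sample means.*

For $K\ge3$, a direct method that stays in range and has error $O(\sqrt{K/n})$ for every $M$ must thus depend on the target. This shows that the design choice behind DM-R is necessary. We do not claim that DM-R itself attains this rate.

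One might instead announce a list $\Pi$ of targets before building the simulator, and measure error only on $\Pi$. Let $\mathcal E_N(n,K)$ be the supremum of the resulting minimax error over all $M$ and all lists with $|\Pi|\le N$.

**Theorem 3.** *For $K\ge3$ and $N\ge\max\{2,n^8\}$,*
$$\mathcal E_N(n,K)\asymp\min\Big\{1,\ \sqrt{\frac{K\log N}{n}}\Big\}.$$

The simulator pays for a union bound, although our criterion does not ask for one. With two actions there is no such cost.

### 3.4 Known Context Distribution

We now fix any positive $P$ and $p$, both known. Let $\mathcal E_n(P,p)$ be the minimax error of simulators over all reward distributions. Define
$$\lambda_{xa}=nP(x)p(a|x),\qquad \kappa_x=\min_{\emptyset\ne A\subseteq[K]}\ \prod_{a\in A}\lambda_{xa},$$
$$\Psi=\max\Big\{\sum_xt_xP(x):\ t\in[0,1]^M,\ \sum_xt_x^2\kappa_x\le1\Big\}.$$
Call a context *complete* if all $K$ actions were logged there. The quantity $\kappa_x$ acts as an effective number of complete observations of $x$.

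**Theorem 4.** *A simulator supported on complete contexts, whenever it retains any, has error at most $C_K\Psi$. Conversely,*
$$\mathcal E_n(P,p)\ge\frac{c\,\Psi}K\quad(K\ge4),\qquad\qquad \mathcal E_n(P,p)\ge\frac{c\,\Psi}{\sqrt{\log(4/\Psi)}}\quad(K=3).$$
*If $P$ and $p$ are uniform, then for every $K\ge3$,*
$$\mathcal E_n(P,p)\asymp_K\min\Big\{1,\ n^{-1/2}\max(1,M/n)^{(K-1)/2}\Big\}.$$

For fixed $K\ge3$ and known uniform contexts, consistency begins at the $K$-fold birthday threshold $n\gg M^{1-1/K}$. With $P$ unknown, it requires $n\gg M$. Knowledge of $P$ thus changes the exponent, even though the contexts undergo no shift.

## 4 Related Work

**Minimax off-policy evaluation.** Li et al. (2015), Wang et al. (2017) and Ma et al. (2021) study the minimax risk for one target. Ma et al. also show that not knowing the logging policy carries a large cost, and that the plug-in estimator nearly attains the optimal worst-case competitive ratio in that setting. Our lower bounds hold with known uniform logging, where every individual target is easy.

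**Bounded and target-dependent estimators.** Staying within the reward range is a long-standing goal (Robins et al., 2007; Kallus and Uehara, 2019). These constructions, like those of Liu et al. (2019), treat one target at a time. Our simulator adapts the conversion of bandit data into weighted classification examples due to Beygelzimer and Langford (2009). We add a choice of offset and constant components that controls the values themselves.

**Plug-in and Bayesian inference.** The closest impossibility result is that of Robins and Ritov (1997): without smoothness, estimators that ignore known propensities cannot be uniformly consistent. We borrow their device of irregular rewards that are correlated with the weighting function. Our simulators may use the propensities freely, so a propensity-dependent prior does not escape Theorem 1.

Bickel and Ritov (2003) show that a rate-optimal nonparametric estimator cannot be efficient for very large families of functionals. Ritov et al. (2014) argue that priors must be tailored to the functional of interest. We require neither a good model nor a Bayesian one, and obtain exact limits that depend on the number of actions.

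## 5 Conclusion and Future Work

Affinity in the policy, respect for the reward range, and consistency uniformly over context spaces are compatible only for two actions. With more actions, a simulator must pay for the size of the context space or of the list of targets.

The square-root logarithm in Theorem 4 for $K=3$ remains open, as does the rate for lists shorter than those in Theorem 3. Our bounds are worst-case over rewards, and it would be useful to know how much smoothness removes the obstruction.

## Appendix A: Proof of Lemma 1 and Theorem 1(a)

**Lemma 1.** Simulators are clearly affine and in range. They are also closed under mixing, by averaging both $\hat P$ and $\hat P\hat m$.

Conversely, write an affine evaluator as $h_0+\sum_x\langle\pi_x,h_x\rangle$ with $\min_ah_{xa}=0$, and let $o_x=\max_ah_{xa}$. The range condition says that $h_0\ge0$ and $h_0+\sum_xo_x\le1$. Give probability $o_x$ to context $x$ with rewards $h_x/o_x$, probability $h_0$ to constant reward 1, and the remainder to constant reward 0. ∎

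**Theorem 1(a).** We have $\gamma_0+\gamma_1=4\beta_K$. If both are positive, then
$$b\gamma_0=(1-b)\gamma_1=\frac{\gamma_0\gamma_1}{\gamma_0+\gamma_1}\le\beta_K.$$
In the other cases, $b\gamma_0$ and $(1-b)\gamma_1$ are nonpositive. The probabilities in the table are thus nonnegative, and they sum to $2\beta_K+2/K=1$.

The mixture has value $\hat V^\pi=\beta_K+2b/K+2\sum_iu_i\pi(a_i|x_i)(r_i-b)$. Hence
$$\hat V^\pi-V^\pi=\beta_K(1-2V^\pi)+2Q_b,$$
where
$$Q_b=\sum_iu_iY_i(b),\qquad Y_i(b)=\pi(a_i|x_i)(r_i-b)-\frac{V^\pi-b}{K}.$$
Since $Q_b$ is affine in $b$, we have $Q_b^2\le Q_0^2+Q_1^2$.

Let $\omega_i=1/(Kp(a_i|x_i))$, so that $E\omega_i=1$ and $E\omega_i^2=\Lambda$. For $j\in\{0,1\}$ we have $|Y_i(j)|\le1$ and $E[\omega_iY_i(j)]=0$. With bars denoting sample means,
$$Q_j=\overline{\omega Y(j)}+(1-\bar\omega)Q_j .$$
As $|Q_j|\le1$, this gives $\|Q_j\|_{L^2}\le2\sqrt{\Lambda/n}$. The error is therefore at most $\beta_K+4\sqrt{2\Lambda/n}$. ∎

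## Appendix B: Tools for the Lower Bounds

We write $n_x$ and $n_{xa}$ for counts in $S$. Conditioning on $S$ includes the simulator's internal randomness.

**Lemma 2.** *Suppose $t\in[0,1]^M$ and $\sum_xt_x^2\min_a\lambda_{xa}\le6$. For the policy that plays a least likely logged action, every evaluator has worst-case error at least $c\sum_xt_xP(x)$.*

*Proof.* Compare two instances in which that action has Bernoulli rewards of means $1/2\pm t_x/20$, and all other rewards agree. The values differ by $\sum_xt_xP(x)/10$. The KL divergence between the samples is at most $22\cdot6/400<1/2$. Le Cam's two-point bound applies. ∎

A constant $t$ gives the standard lower bound $c\min\{1,\sqrt{K/n}\}$.

The remaining constructions use deterministic rewards $m_x\in\{0,1\}^K$. For nonconstant $y\in\{0,1\}^K$, let $\pi^+(y)$ be uniform on its ones and $\pi^-(y)$ uniform on its zeros. For constant $y$, let both be uniform. Set $v(y)=\pi^+(y)-\pi^-(y)$ and
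$$D_x=\hat P(x)\langle v(m_x),\hat m_x\rangle,\qquad\Delta_x=D_x-P(x)\mathbf 1\{m_x\text{ is nonconstant}\}.$$
If the entries of $z$ sum to zero, then $\langle z,\hat m_x\rangle\le\frac12\|z\|_1$. In particular, $D_x\le\hat P(x)$.

Suppose the simulator has worst-case error $\epsilon$. Let $t\in[-1,1]^M$ depend on the instance but not on the data. Subtracting the errors of the two policies $\frac{1\pm t_x}2\pi^+(m_x)+\frac{1\mp t_x}2\pi^-(m_x)$ gives the first inequality below. Averaging it over independent signs $t_x$ gives the second:
$$E\Big(\sum_xt_x\Delta_x\Big)^2\le4\epsilon^2,\qquad E\sum_x\Delta_x^2\le4\epsilon^2.\tag{1}$$
Both remain true after averaging over a prior.

**Lemma 3.** *Let $y$ be uniform on the nonconstant vectors of $\{0,1\}^K$, and let $|A|=j$. Then*
$$\tfrac12\big\|E[v(y)\mid y_A]\big\|_1\le\rho_j:=\frac{2j}{K-j+1}.$$

*Proof.* The case $j=0$ follows by symmetry, and $j=K$ is trivial. Otherwise, let $z^\pm$ be the conditional expected mass that $\pi^\pm(y)$ puts on $A$. The coordinates in $A$ contribute $z^++z^-$ to the norm. The other coordinates are equal and sum to $z^--z^+$. Half the norm is therefore $\max(z^+,z^-)$.

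By symmetry it suffices to bound $z^+$ when $y_A$ contains a one. Let $Y$ count the ones among the other $\ell=K-j$ coordinates. Then $z^+\le jE[1/(1+Y)\mid y_A]$. The variable $Y$ is binomial, conditioned on $Y<\ell$ if $y_A$ is all ones. The identity
$$\sum_{k=0}^{\ell}\binom\ell k\frac1{k+1}=\frac{2^{\ell+1}-1}{\ell+1}\tag{2}$$
bounds the expectation by $2/(\ell+1)$ in both cases. ∎

A simulator could evade Lemma 3 by concentrating on contexts that happened to be logged many times. We prevent this with *decoys*: contexts of small total mass that account for most repetitions.

**The decoy prior.** Take a set $B$ of $G$ contexts, numbers $\eta,\alpha\in(0,1]$, and an integer $1\le J\le K$ such that
$$G\ge3\eta^{-3},\qquad 9n\alpha\le\eta^4GJ.\tag{3}$$
Let $L=3/\eta^2$ and $h=\lceil\eta G/L\rceil$, so that $\eta\le hL/G\le2\eta$. Draw a uniformly random $H\subset B$ of size $h$. Spread mass $\alpha$ over $B$ in proportion to $L$ on $H$ and to 1 elsewhere. Put any remaining mass on one further context $x_0$. Draw all $m_x$ independently and uniformly from the nonconstant vectors.

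**Lemma 4.** *Under this prior, $P(B\setminus H)\ge(1-2\eta)\alpha$. There is a statistic $\theta\in[0,1]$ with $E\theta\le\rho_J+\eta$ such that every simulator satisfies*
$$E\sum_{x\in B\setminus H}D_x\le E[\theta\hat P(B)].$$

*Proof.* The first claim follows from $P(H)\le\alpha hL/G$.

The likelihood factorizes, so $H$ and $m$ are independent given $S$. The posterior of $H$ is proportional to $\prod_{y\in H}L^{n_y}$. Let $\mathsf e_k$ be the elementary symmetric polynomials in $(L^{n_y})_{y\in B\setminus\{x\}}$. Since $h\mathsf e_h\le\mathsf e_1\mathsf e_{h-1}$, every $x\in B$ with $n_x>J$ satisfies
$$\Pr(x\notin H\mid S)\le\frac{\mathsf e_h}{L^{n_x}\mathsf e_{h-1}}\le Z:=\frac{\sum_{y\in B}L^{n_y}}{hL^{J+1}}.$$
By (3), $E[L^{n_y}\mid H]\le\exp(nL^2\alpha/G)\le e^J$. Therefore
$$EZ\le\frac G{hL}\Big(\frac eL\Big)^J\le\eta .$$

Set $\theta=\min\{1,\rho_J+Z\}$. Conditional independence gives
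$$E[\mathbf 1\{x\notin H\}D_x\mid S]\le\hat P(x)\,\Pr(x\notin H\mid S)\,\tfrac12\big\|E[v(m_x)\mid S]\big\|_1 .$$
This is at most $\theta\hat P(x)$, by Lemma 3 when $n_x\le J$ and by the posterior bound when $n_x>J$. Summing over $B$ finishes the proof. ∎

## Appendix C: Proof of Theorem 1(b), Theorem 1(c) and Theorem 2

**Theorem 1(b).** Let $\eta=(9n/M)^{1/4}$. The claim is trivial if $\eta>1$. Otherwise (3) holds with $G=M$ and $\alpha=J=1$. Lemma 4 and (1) give
$$1-2\eta-2\epsilon\le2/K+\eta,$$
so $\epsilon\ge\beta_K-\frac32\eta\ge\beta_K-3(n/M)^{1/4}$. ∎

**Theorem 1(c).** Use the same rewards with uniform $P$. Some context repeats with probability at most $n^2/(2M)$. When none does, Lemma 3 gives $E[\sum_xD_x\mid S]\le2/K$. Hence $1-2\epsilon\le2/K+n^2/(2M)$. ∎

**Theorem 2.** The case $K=2$ follows from Theorem 1(a) and Lemma 2. Let $K\ge3$.

*Lower bound.* Lemma 2 supplies $c\min\{1,\sqrt{K/n}\}$. This proves the whole bound when $M\le3\cdot18^3$. For larger $M$, choose
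$$J=\Big\lfloor\frac{K+1}4\Big\rfloor,\qquad\eta=\frac1{18},\qquad G=M-1,\qquad\alpha=\min\Big\{1,\frac{\eta^4GJ}{9n}\Big\}.$$
Then $J\ge K/6$, $\rho_J\le2/3$, and (3) holds. Moreover, $\hat P(B)\le1-D_{x_0}=\alpha-\Delta_{x_0}$. Lemma 4 and (1) yield
$$(1-2\eta)\alpha-2\epsilon\le E[\theta\hat P(B)]\le(\rho_J+\eta)\alpha+2\epsilon .$$
Thus $\epsilon\ge\alpha/24\ge c\min\{1,MK/n\}$.

*Upper bound.* Let $\hat P(x)=n_x/n$. Let $\hat m(x,a)$ be the sample mean of its cell, or $1/2$ if the cell is empty. The error has three parts.

1. Replacing $P$ by $\hat P$ in $V^\pi$ costs at most $1/(2\sqrt n)$ in $L^2$.
2. The reward noise in nonempty cells is centered given the counts. Since $E[\mathbf 1\{n_{xa}>0\}/n_{xa}\mid n_x]\le2K/(n_x+1)$, its second moment is at most
$$\frac14E\sum_{x,a}\frac{n_x^2}{n^2}\,\pi(a|x)^2\,\frac{2K}{n_x+1}\le\frac K{2n}.$$
3. For empty cells, $E[n_x^2\mathbf 1\{n_{xa}=0\}\mid n_x]=n_x^2(1-1/K)^{n_x}\le K^2$. By Minkowski's inequality they cost at most $MK/(2n)$.

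Adding these terms, and noting that the error never exceeds one, proves the claim. ∎

## Appendix D: Proof of Theorem 3

*Upper bound.* Choose a simulator that minimizes $\max_{\pi\in\Pi}|\hat V^\pi-\hat V^\pi_{\rm IPS}|$. The true environment is a candidate, so
$$\max_{\pi\in\Pi}|\hat V^\pi-V^\pi|\le2\max_{\pi\in\Pi}|\hat V^\pi_{\rm IPS}-V^\pi|.$$
The IPS summands lie in $[0,K]$ and have variance at most $K$. Bernstein's inequality and a union bound show that the right side has $L^2$ norm at most $C(\sqrt{K\log N/n}+K\log N/n)$. Together with the trivial bound of one, this suffices.

*Lower bound.* We use a soft-covering argument, as in information theory. If $n\le K$, or if $n$ is below a universal constant, Lemma 2 already gives a constant lower bound.

Otherwise use the decoy prior with $\alpha=1$, $\eta=1/18$, $J=\lfloor(K+1)/4\rfloor$ and $G=M=\lceil54\eta^{-4}n/K\rceil$. These choices satisfy (3).

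Let $\pi^\pm$ equal $\pi^\pm(m_x)$ off $H$ and the uniform policy $\pi_0$ on $H$. Regard $\operatorname{err}(\pi)=\hat V^\pi-V^\pi$ as a linear function on $\mathbb R^{M\times K}$, with coefficients in $[-1,1]$. Set
$$\delta=\min\Big\{1,\sqrt{\frac{\log N}{6M}}\Big\},\qquad\pi_\delta^\pm=(1-\delta)\pi_0+\delta\pi^\pm .$$
By Lemma 4, every simulator satisfies
$$E[\operatorname{err}(\pi_\delta^-)-\operatorname{err}(\pi_\delta^+)]\ge\delta(1-3\eta-\rho_J)\ge\delta/6.\tag{4}$$

Let $\Pi$ consist of independent, uniformly random deterministic policies $\sigma_1,\dots,\sigma_N$, viewed as 0–1 matrices. Suppose that every realization of $\Pi$ admits a simulator with worst-case error at most $\epsilon$ on $\Pi$. Since $\Pi$ is independent of the instance, (4) applies to the resulting randomized simulator.

Fix $\pi'\in\{\pi^+_\delta,\pi^-_\delta\}$ and put $\ell_j=\prod_xK\pi'(\sigma_j(x)|x)$. Given the instance, $E\ell_j=1$ and $E[\ell_j\sigma_j]=\pi'$.

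For a uniform nonconstant $y$ with $|y|$ ones, (2) gives $E[K/|y|]\le2KE[1/(1+|y|)]\le4$. The same bound holds for the number of zeros. Averaging over the instance,
$$E\ell_j^2=E\prod_x\Big(1+\delta^2\big(K\|\pi^\pm_x\|_2^2-1\big)\Big)\le e^{3\delta^2M}\le\sqrt N .$$
Consequently $\xi=N^{-1}\sum_j\ell_j\sigma_j-\pi'$ satisfies $E\|\xi\|_1\le MKN^{-1/4}$. Each $\ell_j$ is determined by $\Pi$ and the instance, so
$$E|\operatorname{err}(\pi')|\le\frac1N\sum_jE\big[\ell_j|\operatorname{err}(\sigma_j)|\big]+E\|\xi\|_1\le\epsilon+MKN^{-1/4}.$$
With (4), this gives $\epsilon\ge\delta/12-MKN^{-1/4}$. The last term is at most $C/n$, whereas $\delta\ge cn^{-1/2}$. For $n$ above a universal constant we obtain $\epsilon\ge\delta/24$, which has the required order. ∎

## Appendix E: Proof of Theorem 4

**Upper bound.** Since $\sum_x\kappa_x\le n$, we have $\Psi\ge n^{-1/2}$. If $\sum_x\kappa_x\le1$, then $\Psi=1$ and any simulator will do.

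Otherwise choose $\tau$ such that $t_x=\min\{1,\tau P(x)/\kappa_x\}$ satisfies $\sum_xt_x^2\kappa_x=1$. Then $1\le\tau\sum_xt_xP(x)\le\tau\Psi$. For $B=\{x:t_x=1\}$ it follows that
$$P(B)\le\Psi,\qquad\sum_{x\notin B}\frac{P(x)^2}{\kappa_x}\le\frac\Psi\tau\le\Psi^2.\tag{5}$$

Use a Poisson$(n/2)$ number of observations. This number exceeds $n$ with probability at most $2/n$, so the Poisson model changes the error by at most $\sqrt{2/n}$. In that model the cells are independent, and $x$ is complete with probability
$$s_x=\prod_a(1-e^{-\lambda_{xa}/2})\ge3^{-K}\prod_a\min(1,\lambda_{xa}).$$

For $x\notin B$, let $W_x=P(x)\mathbf 1\{x\text{ complete}\}/s_x$, let $\hat m_x$ be the vector of sample means, and let $T_x=W_x\langle\pi_x,\hat m_x\rangle$. Take $\hat P\propto W$, or any simulator if all the weights vanish. In either case,
$$\Big|\hat V^\pi-\sum_xT_x\Big|\le\Big|1-\sum_xW_x\Big|.$$

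We have $EW_x=P(x)$ and $ET_x=P(x)\langle\pi_x,m_x\rangle$. Both variances are at most $C_KP(x)^2/\kappa_x$:

- If some $\lambda_{xa}\le1$, then $\kappa_x=\prod_a\min(1,\lambda_{xa})$, and both second moments are at most $P(x)^2/s_x$.
- Otherwise $\kappa_x=\min_a\lambda_{xa}$. Condition on the counts and use $s_x\ge3^{-K}$, $1-s_x\le2K/\kappa_x$, and $E[\mathbf 1\{n_{xa}>0\}/n_{xa}]\le4/\kappa_x$.

Independence and (5) now give error at most $C_K\Psi$.

**Lower bound.** Let $t$ attain $\Psi$, and let $R=\{x:\kappa_x\le1/6\}$. Outside $R$ we have $\min_a\lambda_{xa}\le6\kappa_x$. Lemma 2 therefore settles the case $\sum_{x\notin R}t_xP(x)\ge\Psi/2$. In the remaining case, set $t=0$ off $R$, so that $\sum_xt_xP(x)\ge\Psi/2$.

Let $I_x$ indicate that $x$ is complete in the original sample. It is independent of the rewards. A union bound over tuples of observations gives $EI_x\le\kappa_x$.

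We use the following fact. If nonconstant vectors $y,y'$ differ in one coordinate, then $v(y)$ and $v(y')$ have opposite signs there, with magnitudes at least $1/(K-1)$. Hence
$$\frac12\Big\|\frac{v(y)+v(y')}2\Big\|_1\le1-\frac1{2(K-1)}.\tag{6}$$

*Case $K\ge4$.* Draw each $m_x$ independently and uniformly from the nonconstant vectors. Let $F_x$ indicate that $m_x$ has at least two ones and two zeros. Then $EF_x=1-2K/(2^K-2)\ge3/7$.

If $x$ is incomplete, let $a$ be its first unlogged action, and condition on $S$ and the other coordinates of $m_x$. Whenever those coordinates are nonconstant, as they are if $F_x=1$, the two completions are equally likely and (6) applies. Since $\hat P(x)-D_x\ge0$ always,
$$E[\hat P(x)-D_x]\ge\frac1{2K}E[\hat P(x)F_x(1-I_x)].$$
Summing and using (1) gives $E\sum_x\hat P(x)F_x(1-I_x)\le4K\epsilon$.

Now apply (1) with weights $t_xF_x$, and split according to $I_x$:
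$$-2\epsilon\le E\sum_xt_xF_xI_x\Delta_x+E\sum_xt_xF_x(1-I_x)\Delta_x .$$
By Cauchy–Schwarz and (1), the first term is at most $2\epsilon(\sum_xt_x^2\kappa_x)^{1/2}\le2\epsilon$. Since $\Delta_x\le\hat P(x)-P(x)$, the second is at most $4K\epsilon-\frac37\cdot\frac56\cdot\frac\Psi2$. Thus $(4K+4)\epsilon\ge5\Psi/28$.

*Case $K=3$.* Fix $U\subseteq R$, and write $\kappa(U)=\sum_{x\in U}\kappa_x$. Off $U$, use a fixed nonconstant reward vector. On $U$, independently give each nonconstant vector probability $1/7$ and each constant vector probability $1/14$.

Condition as before at an incomplete $x\in U$. If the two other coordinates differ, (6) bounds half the norm of the conditional mean of $v(m_x)$ by $3/4$. If they agree, it equals $2/3$. Therefore
$$\frac14E\sum_{x\in U}\hat P(x)(1-I_x)\le1-E\sum_xD_x\le\frac{P(U)}7+2\epsilon .$$
The same split, now with weights $\mathbf 1_U$, gives
$$-2\epsilon\le2\epsilon\sqrt{\kappa(U)}+\frac47P(U)+8\epsilon-\frac67\cdot\frac56P(U).$$
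Rearranging,
$$P(U)\le\epsilon\big(70+14\sqrt{\kappa(U)}\big).\tag{7}$$

Apply (7) to $U_s=\{x:t_x>s\}$. We have $\int_0^1P(U_s)\,ds\ge\Psi/2$ and $\int_0^12s\,\kappa(U_s)\,ds\le1$. By Cauchy–Schwarz,
$$\frac\Psi4\le\int_{\Psi/4}^1P(U_s)\,ds\le\epsilon\Big(70+14\sqrt{\tfrac12\log(4/\Psi)}\Big).$$

**Uniform $P$ and $p$.** Here $\kappa_x=\kappa=\min(\lambda,\lambda^K)$ with $\lambda=n/(MK)$. Hence $\Psi=\min\{1,(M\kappa)^{-1/2}\}$, which has the stated order. For $K=3$, Lemma 2 gives $\epsilon\ge c\Psi$ when $\kappa>1/6$. When $\kappa\le1/6$, (7) with $U=[M]$ gives the same bound, without a logarithm. ∎
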